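\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\PAV}{\operatorname{PAV}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{Reverse Sequential Proportional Approval Voting:\\ A Constant-Factor Guarantee for the Lost Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Reverse Sequential PAV (RevSeqPAV) can return a committee with an arbitrarily small fraction of the optimal PAV score. We evaluate it by the complementary quantity: the score lost in passing from the set of all candidates to the committee. We prove that, in every election and for every committee size, RevSeqPAV loses at most twice as much as an optimal committee. Its worst-case ratio is at least $3-2\ln2\approx1.61$, and equals this value when ballots contain at most two candidates. For Sequential PAV the same ratio is unbounded, even when only one candidate is left out. Among reverse sequential Thiele rules with weights $j^{-p}$, $p\ge0$, each evaluated by its own score, the ratio is bounded if and only if $p\le1$.
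\end{abstract}

\section{Introduction}

In 1895, Thiele \cite{thiele} described three ways of electing $k$ out of $m$ candidates from approval ballots. The first, now called \emph{Proportional Approval Voting} (PAV), maximizes a score to which a voter with $t$ approved winners contributes $1+\frac12+\dots+\frac1t$. The other two are greedy substitutes for it. \emph{Sequential PAV} (SeqPAV) starts with nobody and gains as much score as it can with each addition. \emph{Reverse Sequential PAV} (RevSeqPAV) starts with everybody and gives up as little score as it can with each deletion. We refer to Janson \cite{janson} for their history, and to Lackner and Skowron \cite{book} for their axiomatic properties.

The two greedy rules behave much alike in experiments \cite{util,rankings}, but their known guarantees are far apart. SeqPAV always obtains a $1-\frac1e$ fraction of the optimal score \cite{nwf,book}. Papasotiropoulos \cite{source} recently proved that RevSeqPAV guarantees no positive fraction, and that its proportionality degree is zero. The same work shows that the rule obtains a $\frac1b$ fraction if ballots have size at most $b$, and a $\frac{k}{m-1}$ fraction in general. The latter bound is offered as a formal version of the intuition that elimination works well when few candidates have to be removed.

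The score ratio captures only part of this intuition. A uniformly random committee already obtains a $\frac km$ fraction of the optimum in expectation, so when $k$ is close to $m$ the ratio hardly separates a careful rule from a lottery. Committees then differ in how much score they \emph{give up}, and this is also the quantity that RevSeqPAV minimizes at each step. We therefore ask:
\begin{quote}
\emph{How much more score does RevSeqPAV lose than any committee of the same size has to lose?}
\end{quote}
We call the worst-case ratio of these two losses the \emph{loss ratio} of the rule.

To our knowledge this ratio has not been studied for RevSeqPAV, but general results on supermodular minimization apply to it. They depend on the factor by which the marginal value of an element can vary, which here can be as large as $b$. Il'ev's analysis of greedy deletion \cite{ilev} gives a loss ratio of at most $\frac{e^{b-1}-1}{b-1}$. The greedy bounds of Sviridenko, Vondr\'ak and Ward \cite{svw} and of Karaca, Tihanyi and Kamgarpour \cite[Theorem~1]{karaca} give $b$. None of these is a constant, and greedy deletion has no constant ratio even for metric $k$-median \cite{cky}. A different minimization version of PAV, which measures the shortfall from the situation in which all voters approve all $k$ winners, was studied by Byrka, Skowron and Sornat \cite{byrka}. They approximate it within $2.36$ in expectation by rounding a linear program.

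\subsection{Contributions}

Our main result is that the loss ratio of RevSeqPAV is at most $2$ (Theorem~\ref{thm:main}). It needs no assumption on the ballots, the committee size, the number of deletions or the tie-breaking. The order of deletion does not depend on $k$, so the ranking produced by the rule meets this guarantee in all of its prefixes simultaneously. As a by-product, the score guarantee $\frac{k}{m-1}$ of \cite{source} improves to $\frac{2k}{m+k}$ whenever more than two candidates are deleted (Corollary~\ref{cor:score}).

The obstacle in the proof is the phenomenon behind the counterexamples in \cite{source}: a candidate that is deleted early and cheaply can make many later deletions expensive. We show that the amount saved by such a deletion, together with the loss that an optimal committee cannot avoid, pays for the later damage. This holds for each voter separately.

We complement the upper bound with a lower bound of $3-2\ln2\approx1.61$, which is the exact loss ratio on elections with ballots of size at most two (Theorem~\ref{thm:two}). We do not determine the exact constant for unrestricted ballots.

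We then examine which features of the rule are needed. The \emph{direction} matters: SeqPAV has an unbounded loss ratio already for $m-k=1$ (Theorem~\ref{thm:seq}). Thus each of Thiele's greedy rules approximates exactly one of the two objectives, score and loss, within a constant. \emph{Recounting} matters: deleting the $m-k$ initially cheapest candidates at once has a loss ratio equal to the $(m-k)$-th harmonic number (Theorem~\ref{thm:sav}). Finally, the \emph{weights} matter. If $1/j$ is replaced by $j^{-p}$ in both the rule and the score, the loss ratio is at most $2$ for $0\le p\le1$ and unbounded for every $p>1$ (Theorem~\ref{thm:thiele}). Within this family, PAV lies exactly on the boundary.

\section{Preliminaries}

We follow the notation of \cite{source}. An \emph{election} $E=(N,C,A,k)$ has $n$ voters $N$, $m$ candidates $C$, a ballot $A_i\subseteq C$ for each $i\in N$, and a committee size $1\le k<m$. A \emph{committee} is a set of $k$ candidates. We write $r=m-k$ and $b=\max_i|A_i|$. Let $H(t)=\sum_{j=1}^t\frac1j$, with $H(0)=0$. The PAV score of $S\subseteq C$ is $\PAV(S)=\sum_{i\in N}H(|A_i\cap S|)$, and $\OPT_k$ is the largest score of a committee.

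The \emph{marginal loss} of a candidate $c\in S$ is
\[
\Delta_S(c)=\PAV(S)-\PAV(S\setminus\{c\})=\sum_{i:\,c\in A_i}\frac1{|A_i\cap S|}.
\]
It does not decrease when other candidates are removed from $S$.

\begin{definition}
RevSeqPAV starts from $C_m=C$. For $s=m,\dots,k+1$ it picks a candidate $c_s\in C_s$ minimizing $\Delta_{C_s}$, with ties broken arbitrarily, and puts $C_{s-1}=C_s\setminus\{c_s\}$. Its outcome is $W=C_k$. SeqPAV starts from the empty set and, $k$ times, adds a candidate that increases the PAV score the most.
\end{definition}

\begin{definition}
The \emph{loss} of $S\subseteq C$ is $L(S)=\PAV(C)-\PAV(S)$. The smallest loss of a committee is $L^\star_k=\PAV(C)-\OPT_k$. The \emph{loss ratio} of a rule on a class of elections is the infimum of all $\rho$ such that $L(W)\le\rho L^\star_k$ for every election in the class and every outcome $W$ of the rule. If there is no such $\rho$, the loss ratio is \emph{unbounded}. When no class is mentioned, we mean all elections.
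\end{definition}

\begin{example}
Let $C=\{x,z_1,z_2\}$ and $k=1$. For each $j\in\{1,2\}$, four voters approve $\{x,z_j\}$ and three approve $\{z_j\}$. Then $\PAV(C)=18$, $\Delta_C(x)=4$ and $\Delta_C(z_j)=5$. RevSeqPAV deletes $x$, which raises the marginal loss of each $z_j$ to $7$. Its total loss is $4+7=11$, whereas the committee $\{x\}$ loses $10$.
\end{example}

In a \emph{weighted} election, each voter has a positive real weight that multiplies her contribution to all scores. Rational weights can be simulated by copying voters, which changes neither the outcomes nor the ratios.

\section{Loss Guarantees of RevSeqPAV}

Throughout this section we use the constants
\[
\alpha=\tfrac43,\qquad \kappa=\ln4,\qquad \beta=2-\alpha\kappa>0.15 .
\]
We first reduce the main theorem to an inequality about a single ballot, and prove that inequality afterwards.

\begin{theorem}\label{thm:main}
In every election, weighted or not, every committee $W$ returned by RevSeqPAV satisfies $L(W)\le2L^\star_k$.
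\end{theorem}

\begin{proof}
We write the proof for unit weights. In the weighted case, every sum over voters is a weighted sum.

For a deleted candidate $c_s$, let $\delta(c_s)=\Delta_{C_s}(c_s)$ be the cost of its deletion. These costs do not decrease over time, since for $s\ge k+2$ we have
$\delta(c_s)\le\Delta_{C_s}(c_{s-1})\le\Delta_{C_{s-1}}(c_{s-1})=\delta(c_{s-1})$.
Let $\mu=\delta(c_{k+1})$ be the last cost, and put $\delta(c)=\mu$ for $c\in W$. If $\mu=0$ then $L(W)=0$, so assume $\mu>0$. Then $\delta(c)>0$ exactly when $c$ belongs to the set $C^+$ of candidates approved by some voter.

Let $W^\star$ be an optimal committee. Since $L(W)=\sum_{c\in C}\delta(c)-k\mu$ and $|W^\star|=k$,
\begin{equation}\label{eq:split}
L(W)\le\sum_{c\in C^+\setminus W^\star}\delta(c)-\sum_{c\in C^+\cap W^\star}\bigl(\mu-\delta(c)\bigr).
\end{equation}
We will charge the first sum to the voters, and credit the second sum to them.

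Define the \emph{height} of $c\in C^+$ as $h(c)=\ln(\mu/\delta(c))\ge0$. For $y\ge0$, let $S(y)=\{c\in C^+:h(c)\le y\}$. As the costs are monotone, $S(y)=C_s$ for some $s\ge k+1$. The candidate $c_s$ has the smallest marginal loss in this set and has height at most $y$. Hence
\begin{equation}\label{eq:level}
\Delta_{S(y)}(c)\ge\mu e^{-y}\qquad\text{for all }c\in C^+\text{ and }y\ge h(c).
\end{equation}
Since $\alpha(1-e^{-\kappa})=1$, it follows that
\begin{equation}\label{eq:window}
\delta(c)=\alpha\int_{h(c)}^{h(c)+\kappa}\mu e^{-y}\,dy\le\alpha\int_{h(c)}^{h(c)+\kappa}\Delta_{S(y)}(c)\,dy .
\end{equation}

Fix a voter $i$ and let $T=|A_i|$. List her approved candidates, starting with the members of $W$ and continuing in reverse order of deletion. Their heights satisfy $0\le y_1\le\dots\le y_T$. Let $t(y)=|\{j:y_j\le y\}|=|A_i\cap S(y)|$. Let $U$ be the set of positions in the list that hold members of $W^\star$, and let $D$ be the set of the other positions.

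For $j\in D$, the voter contributes $\alpha\int_{y_j}^{y_j+\kappa}dy/t(y)$ to the right-hand side of \eqref{eq:window} for her $j$-th candidate. For $j\in U$, her $j$-th candidate $c$ has $\mu-\delta(c)=(e^{y_j}-1)\delta(c)$. If $c$ is deleted, the voter approves exactly $j$ remaining candidates at that moment, so her share of this quantity is $(e^{y_j}-1)/j$. If $c\in W$, both the quantity and this expression are zero. Thus \eqref{eq:split} and \eqref{eq:window} give $L(W)\le\sum_{i\in N}\Phi_i$, where $\Phi_i$ is the value for voter $i$ of
\begin{equation}\label{eq:phi}
\Phi=\sum_{j\in D}\underbrace{\alpha\int_{y_j}^{y_j+\kappa}\frac{dy}{t(y)}}_{\text{charge of }j}\;-\;\sum_{j\in U}\underbrace{\frac{e^{y_j}-1}{j}}_{\text{credit of }j}.
\end{equation}
The contribution of voter $i$ to $L(W^\star)$ is $H(T)-H(|U|)$. By Lemma~\ref{lem:voter} below, $\Phi_i$ is at most twice this contribution. Summing over the voters proves the theorem.
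\end{proof}

\begin{lemma}\label{lem:voter}
Let $0\le y_1\le\dots\le y_T$ be real numbers, let $t(y)=|\{j:y_j\le y\}|$, and let $\{1,\dots,T\}$ be the disjoint union of $D$ and $U$. Then the quantity $\Phi$ in \eqref{eq:phi} satisfies $\Phi\le2\bigl(H(T)-H(|U|)\bigr)$.
\end{lemma}

\begin{proof}
Let $u=|U|$. Since $t(y)\ge j$ for $y\ge y_j$, the charge of $j\in D$ is at most $\alpha\kappa/j\le2/j$. This settles the case $u=0$, so let $u\ge1$. We show that it suffices to treat the case in which the elements of $U$ are consecutive and have equal heights, and then we bound $\Phi$ in that case.

\medskip\noindent\textbf{Step 1: gathering the elements of $U$.}
Keep the heights $z_1\le\dots\le z_{|D|}$ of the elements of $D$ fixed, and put $z_0=0$ and $z_{|D|+1}=\infty$. A \emph{place} is a pair $(\eta,q)$, where $q\in\{0,\dots,|D|\}$ and $\eta$ is a real number with $z_q\le\eta\le z_{q+1}$. The $\ell$-th element of $U$ occupies the place $(\eta_\ell,q_\ell)$ given by its height and by the number of elements of $D$ that precede it. Its position in the list is $q_\ell+\ell$. The sequence of these places is nondecreasing in both coordinates. Conversely, every such sequence of $u$ places describes an instance of the lemma with the same $T$ and $u$.

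Let
\[
d(y)=|\{j\in D:y_j\le y\}|,\qquad \nu(y)=|\{j\in D:y_j\le y<y_j+\kappa\}|.
\]
Neither function depends on the places. The total charge is $\alpha\int_0^\infty\nu(y)/t(y)\,dy$. Here and below, an integrand is understood to be zero wherever its counting factor is zero. Where $\nu(y)>0$ we have $d(y)\ge1$, and telescoping gives
\[
\frac1{t(y)}=\frac1{d(y)}-\sum_{\ell:\,\eta_\ell\le y}\frac1{(d(y)+\ell)(d(y)+\ell-1)} .
\]
Hence $\Phi=\Phi_0-\sum_{\ell=1}^uK_\ell(\eta_\ell,q_\ell)$, where $\Phi_0$ does not depend on the places and
\[
K_\ell(\eta,q)=\alpha\int_\eta^\infty\frac{\nu(y)\,dy}{(d(y)+\ell)(d(y)+\ell-1)}+\frac{e^\eta-1}{q+\ell}.
\]
For places $P=(\eta,q)$ and $P'=(\eta',q')$ with $\eta\le\eta'$ and $q\le q'$, we have
\begin{equation}\label{eq:cross}
(q'+\ell)\bigl(K_\ell(P)-K_\ell(P')\bigr)
=\alpha\int_\eta^{\eta'}\frac{q'+\ell}{d(y)+\ell}\cdot\frac{\nu(y)\,dy}{d(y)+\ell-1}
+(e^\eta-1)\frac{q'+\ell}{q+\ell}-(e^{\eta'}-1).
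\end{equation}
For $y<\eta'\le z_{q'+1}$ we have $d(y)\le q'$. Together with $q\le q'$, this shows that the right-hand side of \eqref{eq:cross} is nonincreasing in $\ell$.

Suppose that more than one place is occupied. Choose $\ell_0$ such that the elements $\ell_0$ and $\ell_0+1$ of $U$ occupy different places $P$ and $P'$.
\begin{itemize}
\item If \eqref{eq:cross} is nonnegative at $\ell_0$, then $K_\ell(P')\le K_\ell(P)$ for all $\ell\le\ell_0$. We move all elements at $P$ to $P'$.
\item Otherwise $K_\ell(P)<K_\ell(P')$ for all $\ell>\ell_0$. We move all elements at $P'$ to $P$.
\end{itemize}
In both cases the sequence of places stays nondecreasing, $\Phi$ does not decrease, and one place fewer is occupied. Repeating this, we may assume that all elements of $U$ occupy a single place $(\eta,q)$.

\medskip\noindent\textbf{Step 2: a single place.}
Now $U=\{q+1,\dots,s\}$ with $s=q+u$, and the total credit is $(e^\eta-1)(H(s)-H(q))$. The charges of the positions $j>s$ sum to at most $2(H(T)-H(s))$. If $q=0$, this finishes the proof.

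Otherwise, let $\nu_0(y)$ count the positions $j\le q$ with $y_j\le y<y_j+\kappa$. The charges of the positions $j\le q$ sum to
\[
\alpha\int_0^\infty\frac{\nu_0(y)}{t(y)}\,dy=\frac{\alpha\kappa q}{s}+\alpha\int_0^\infty\nu_0(y)\Bigl(\frac1{t(y)}-\frac1s\Bigr)dy .
\]
For $y\ge\eta$ the last integrand is nonpositive, because $t(y)\ge s$. For $y<\eta$ it is at most $1-\frac1s$, because either $\nu_0(y)=0$ or $1\le\nu_0(y)\le t(y)$. It therefore remains to prove that, for all integers $q,u\ge1$, $s=q+u$ and all $\eta\ge0$,
\begin{equation}\label{eq:num}
\frac{\alpha\kappa q}{s}+\alpha\Bigl(1-\frac1s\Bigr)\eta-(e^\eta-1)\bigl(H(s)-H(q)\bigr)\le2\bigl(H(s)-H(u)\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: eliminating $\eta$.}
Fix $u$. Put $v=\max\{1,u/2\}$ and, for real $\sigma\ge u+1$, put $x(\sigma)=\alpha(\sigma-v)/u>0$. We claim that
\[
H(s)-H(q)\ge\frac{u(s-1)}{s(s-v)}=\frac{\alpha(1-1/s)}{x(s)} .
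\]
For $u=1$ this is an equality. For $u\ge2$, convexity of $j\mapsto1/j$ gives $H(s)-H(q)\ge u/(s-v+\frac12)$, and the claim follows from $s(s-v)-(s-1)(s-v+\frac12)=\frac{q+1}2>0$.

For $x>0$, let $\chi(x)=\max_{\eta\ge0}\bigl(\eta-(e^\eta-1)/x\bigr)$. Then $\chi(x)=0$ for $x\le1$ and $\chi(x)=\ln x-1+\frac1x$ for $x\ge1$, so $\chi$ is continuously differentiable. After multiplying \eqref{eq:num} by $s$, we see that it suffices to prove $F(s)\le G(s)$ for all integers $s\ge u+1$, where
\[
F(\sigma)=\alpha(\sigma-1)\chi(x(\sigma)),\qquad G(s)=2s\bigl(H(s)-H(u)\bigr)-\alpha\kappa(s-u).
\]

\medskip\noindent\textbf{Step 4: induction on $s$.}
The value $x(u+1)$ equals $\frac43$ for $u\le2$, equals $\frac{10}9$ for $u=3$, and is at most $1$ for $u\ge4$. As $\chi(\frac43)<0.04$ and $\chi(\frac{10}9)<0.01$, we get $F(u+1)<0.11<\beta=G(u+1)$.

For the inductive step we use the standard estimates $H(s)\ge\ln(s+\frac12)+\gamma$ and $H(u)\le\ln u+\gamma+\frac1{2u}$, where $\gamma$ is Euler's constant. Together with the concavity of the logarithm, they give
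\[
G(s+1)-G(s)=2\bigl(H(s)-H(u)\bigr)+\beta\ge\int_s^{s+1}g(\sigma)\,d\sigma,
\qquad\text{where } g(\sigma)=2\ln\frac\sigma u-\frac1u+\beta .
\]
So it is enough to show $F'(\sigma)\le g(\sigma)$ for $\sigma\ge u+1$. Write $x=x(\sigma)$. If $x\le1$, then $F'(\sigma)=0$, while $g(\sigma)>0$ because $2\ln(1+\frac1u)\ge\frac2{u+1}\ge\frac1u$.

Let $x>1$. Using $\alpha(\sigma-1)/u=x+\alpha(v-1)/u$ and $(x-1)/x^2\le\frac14$, we obtain
\[
F'(\sigma)=\alpha\ln x+\frac{\alpha^2(v-1)}{u}\cdot\frac{x-1}{x^2}\le\alpha\ln x+\frac{v-1}{u}.
\]
On the other hand $\frac\sigma u=\frac{3x}8+\frac{3x}8+\frac vu$, so the inequality of arithmetic and geometric means yields
\[
g(\sigma)\ge\alpha\ln x+\frac23\ln\Bigl(\frac{243}{64}\cdot\frac vu\Bigr)-\frac1u+\beta .
\]
Consequently,
\[
g(\sigma)-F'(\sigma)\ge\frac23\ln\Bigl(\frac{243}{64}\cdot\frac vu\Bigr)+\beta-\frac vu .
\]
The ratio $v/u$ is either $1$ or $\frac12$. In the first case the right-hand side exceeds $0.88+0.15-1>0$, and in the second it exceeds $0.42+0.15-0.5>0$. This proves \eqref{eq:num}, and hence the lemma.
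\end{proof}

Theorem~\ref{thm:main} says that at least half of the score lost by RevSeqPAV is lost by every committee. This also yields a score guarantee, which exceeds the bound $\frac{k}{m-1}$ of \cite[Theorem~8]{source} exactly when $r\ge3$.

\begin{corollary}\label{cor:score}
Every committee $W$ returned by RevSeqPAV satisfies $\PAV(W)\ge\frac{2k}{m+k}\OPT_k$.
\end{corollary}

\begin{proof}
Let $\mu$ be the cost of the last deletion, so that $L(W)\le r\mu$. Every $c\in W$ has $\Delta_W(c)\ge\Delta_{C_{k+1}}(c)\ge\mu$. The sum $\sum_{c\in W}\Delta_W(c)$ counts the voters who approve a member of $W$, so $k\mu\le\PAV(W)$. By Theorem~\ref{thm:main},
\[
\OPT_k-\PAV(W)=L(W)-L^\star_k\le\tfrac12L(W)\le\tfrac{r}{2k}\PAV(W).
\]
The claim follows, since $2k+r=m+k$.
\end{proof}

The objective of Byrka et al.\ \cite{byrka} is $nH(k)-\PAV(W)$. If $b\le k$, it equals $L(W)$ plus a nonnegative constant. On such elections RevSeqPAV is therefore a $2$-approximation for that objective as well.

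We next show that the constant in Theorem~\ref{thm:main} cannot be lowered by much.

\begin{theorem}\label{thm:two}
On elections with $b\le2$, the loss ratio of RevSeqPAV is exactly $3-2\ln2$. In particular, its loss ratio on all elections lies between $3-2\ln2$ and $2$.
\end{theorem}

\begin{proof}
\textbf{Lower bound.}
Fix $r\ge2$, let $\lambda=1+\frac1r$, and let $s$ be the largest integer with $\lambda^s\le2$. Then $1\le s\le r$. Take $k=r$, candidates $x_1,\dots,x_r,z_1,\dots,z_r$, and the following voters, whose weights are positive and rational.
\begin{center}
\begin{tabular}{c|c|c}
Range & Weight & Approved candidates\\ \hline
$1\le j\le s$, $1\le\ell\le r$ & $2\lambda^{j-1}/r$ & $\{x_j,z_\ell\}$\\
$s<j\le r$ & $\lambda^s$ & $\{x_j\}$\\
$1\le\ell\le r$ & $2-\lambda^s+1/r$ & $\{z_\ell\}$
\end{tabular}
\end{center}
While all $z_\ell$ are present, $x_j$ has marginal loss $\lambda^{\min\{j-1,s\}}$. Suppose that exactly $x_1,\dots,x_j$ have been deleted, where $0\le j\le s$. Since $\sum_{i=1}^j\lambda^{i-1}/r=\lambda^j-1$, each $z_\ell$ has marginal loss
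\[
\bigl(2-\lambda^s+\tfrac1r\bigr)+(\lambda^s-1)+(\lambda^j-1)=\lambda^j+\tfrac1r .
\]
Hence the rule deletes $x_1,\dots,x_s$ in this order. It then deletes the remaining $x_j$, which cost $\lambda^s$ each and do not affect the $z_\ell$. So $L(W)=r(\lambda^s-1)+(r-s)\lambda^s$.

No voter approves two of the $z_\ell$, so deleting all of them instead loses $r(1+\frac1r)=r+1$. As $r\to\infty$ we have $\lambda^s\to2$ and $s/r\to\ln2$. Therefore $L(W)/(r+1)\to1+2(1-\ln2)=3-2\ln2$.

\medskip\noindent\textbf{Upper bound.}
Let $\omega=1-\ln2$. We repeat the proof of Theorem~\ref{thm:main}, replacing \eqref{eq:window} by
\[
\delta(c)\le\omega\,\Delta_{S(h(c))}(c)+\int_{h(c)}^{h(c)+\ln2}e^{y-h(c)}\Delta_{S(y)}(c)\,dy ,
\]
which also follows from \eqref{eq:level}. The credits stay the same, and the charge of a position $j\in D$ becomes
\[
\frac{\omega}{t(y_j)}+\int_{y_j}^{y_j+\ln2}\frac{e^{y-y_j}}{t(y)}\,dy\le\frac{1+\omega}{j}.
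\]
We must show that a voter's charges minus her credits are at most $(1+2\omega)(H(T)-H(|U|))$. This is immediate if $U$ is an initial segment of $\{1,\dots,T\}$, possibly empty. Since $T\le2$, the only other case is $D=\{1\}$ and $U=\{2\}$. Then $t(y)=2$ for $y\ge y_2$, so the charge is at most
\[
\omega+\frac12+\frac12\int_{y_1}^{y_2}e^{y-y_1}\,dy\le\frac{1+2\omega}{2}+\frac{e^{y_2}-1}{2}.
\]
The last term is the credit, and $H(2)-H(1)=\frac12$. As $1+2\omega=3-2\ln2$, the proof is complete.
\end{proof}

\section{Loss Guarantees of Related Rules}

In this section we change one feature of RevSeqPAV at a time, beginning with its direction. For $r=1$, RevSeqPAV is optimal by definition. SeqPAV, in contrast, may commit at its first step to the one candidate that should be left out.

\begin{theorem}\label{thm:seq}
The loss ratio of SeqPAV is unbounded, even on elections with $r=1$.
\end{theorem}

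\begin{proof}
Take a candidate $a$ and two further disjoint sets $X_1,X_2$ of $d$ candidates each, and let $k=2d$. For each $j\in\{1,2\}$, two voters approve $\{a\}\cup X_j$. For each $x\in X_1\cup X_2$, one voter approves $\{x\}$.

Candidate $a$ has four approvals and every other candidate has three. So SeqPAV selects $a$ first and eventually leaves out some $x$, losing $1+\frac2{d+1}$. Leaving out $a$ loses $\frac4{d+1}$. The ratio of these losses is $\frac{d+3}4$, which tends to infinity with $d$.
\end{proof}

Next, suppose that the marginal losses are computed only once, and that $r$ candidates with the smallest values of $\Delta_C$ are deleted together. This rule is \emph{Satisfaction Approval Voting} (SAV) \cite{sav}.

\begin{theorem}\label{thm:sav}
For every $r\ge1$, the loss ratio of SAV on elections with $m-k=r$ is exactly $H(r)$.
\end{theorem}

\begin{proof}
Consider a voter who approves $t$ candidates, of which $d\ge1$ are deleted. For $1\le j\le d$ we have $tj\le d(t-d+j)$, and so
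\[
\frac dt\le H(t)-H(t-d)=\sum_{j=1}^d\frac1{t-d+j}\le H(d)\,\frac dt .
\]
Summing over the voters, every set $X$ of $r$ candidates satisfies
\[
\sum_{c\in X}\Delta_C(c)\le L(C\setminus X)\le H(r)\sum_{c\in X}\Delta_C(c).
\]
Since SAV minimizes $\sum_{c\in X}\Delta_C(c)$, its loss ratio is at most $H(r)$.

For the lower bound, let $k=r$. Let $rM$ voters approve a set $X$ of $r$ candidates, and give each of $r$ further candidates $M+1$ voters who approve only that candidate. SAV deletes $X$ and loses $rMH(r)$, whereas the committee $X$ loses $r(M+1)$. Letting $M\to\infty$ completes the proof.
\end{proof}

Finally, we change the weights. For a sequence $w$ with $1=w_1\ge w_2\ge\dots\ge0$, the \emph{$w$-score} of a set $S$ is $\sum_{i\in N}\sum_{j=1}^{|A_i\cap S|}w_j$. The \emph{reverse sequential $w$-Thiele rule} \cite{book} and its loss ratio are defined as before, with the $w$-score in place of the PAV score. The negative part of the next result adapts the block construction of \cite[Theorem~7]{source}.

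\begin{theorem}\label{thm:thiele}
The loss ratio of the reverse sequential $w$-Thiele rule is at most $2$ if $w_j=j^{-p}$ with $0\le p\le1$. It is unbounded whenever $\sum_jw_j<\infty$, and in particular if $w_j=j^{-p}$ with $p>1$.
\end{theorem}

\begin{proof}
For $p=0$ the score is additive and the rule is optimal, and $p=1$ is Theorem~\ref{thm:main}. Let $0<p<1$. We show that the $w$-score is the PAV score of a weighted election on the same candidates.

The integral $I=\int_0^\infty(1-e^{-\tau})\tau^{p-2}\,d\tau$ is positive and finite, and a change of variable gives the familiar identity
\begin{equation}\label{eq:bern}
j^{1-p}=\frac1I\int_0^\infty(1-e^{-j\tau})\,\tau^{p-2}\,d\tau .
\end{equation}
Let $A_i^\tau$ be the random subset of $A_i$ that contains each candidate independently with probability $\pi=1-e^{-\tau}$. Replace voter $i$ by one voter for each nonempty $B\subseteq A_i$, with ballot $B$ and weight $\frac1I\int_0^\infty\Pr[A_i^\tau=B]\,\tau^{p-2}\,d\tau$. This weight is finite because $\Pr[A_i^\tau=B]\le\pi$.

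If $Y_j$ is binomially distributed with parameters $j$ and $\pi$, then
\[
\mathbb E[H(Y_j)]-\mathbb E[H(Y_{j-1})]=\pi\,\mathbb E\Bigl[\frac1{1+Y_{j-1}}\Bigr]=\frac{1-(1-\pi)^j}{j}=\frac{1-e^{-j\tau}}{j}.
\]
Let $S\subseteq C$ and $t=|A_i\cap S|$. By \eqref{eq:bern}, the voters that replace $i$ contribute
\[
\frac1I\int_0^\infty\mathbb E[H(Y_t)]\,\tau^{p-2}\,d\tau=\sum_{j=1}^tj^{-p}
\]
to the PAV score of $S$. The two scores therefore agree on every set $S$, and Theorem~\ref{thm:main} applies.

Now suppose that $\sum_jw_j<\infty$. Since $w$ is nonincreasing, $dw_d\to0$ as $d\to\infty$. Fix $k$ and choose $d$ with $2k^2d\,w_{d+1}<1$. The candidates form a set $Z$ of size $k$ and $2k$ blocks $X_1,\dots,X_{2k}$ of size $d$, all disjoint. The voters are as follows.
\begin{center}
\begin{tabular}{c|c|c}
Range & Number of voters & Approved candidates\\ \hline
$1\le j\le2k$ & $kd$ & $Z\cup X_j$\\
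$x\in\bigcup_jX_j$ & $1$ & $\{x\}$
\end{tabular}
\end{center}
While all blocks are intact, every remaining member of $Z$ has marginal loss at most $2k^2d\,w_{d+1}<1$, and every member of a block has marginal loss at least $1$. So the rule first deletes all of $Z$. Its outcome then meets at most $k$ blocks. At least $k^2d$ voters of the first type are left without an approved winner, so the loss is at least $k^2d$.

The committee $Z$ loses at most $2kd+2k^2d\sum_{j>k}w_j$. The ratio of the two losses is therefore at least $\bigl(\frac2k+2\sum_{j>k}w_j\bigr)^{-1}$, which tends to infinity with $k$.
\end{proof}

\section{Conclusions}

The worst-case comparison between Thiele's two greedy rules depends on the end from which the score is measured. SeqPAV is within a constant factor of the optimum in the score it gains, RevSeqPAV is within a constant factor in the score it loses, and neither has the guarantee of the other. Running both and keeping the committee with the higher score provides both guarantees. These statements concern the PAV objective only, and they do not mitigate the failures of proportionality found in \cite{source}.

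The exact loss ratio of RevSeqPAV, which lies in $[3-2\ln2,\,2]$, remains open. So does a characterization of all weight sequences with a bounded loss ratio, since Theorem~\ref{thm:thiele} covers only power weights and summable weights. We have also not addressed which loss ratios other algorithms can achieve. It would be particularly interesting to know the best ratio that a single ranking can guarantee for all committee sizes, and how close RevSeqPAV comes to it.

\begin{thebibliography}{99}
\small

\bibitem{sav} S.~J. Brams and D.~M. Kilgour. Satisfaction approval voting. In \emph{Voting Power and Procedures}. Springer, 2014.

\bibitem{byrka} J.~Byrka, P.~Skowron, and K.~Sornat. Proportional approval voting, harmonic $k$-median, and negative association. In \emph{Proceedings of ICALP}, 2018. arXiv:1704.02183.

\bibitem{cky} M.~Chrobak, C.~Kenyon, and N.~E. Young. The reverse greedy algorithm for the metric $k$-median problem. \emph{Information Processing Letters}, 97, 2006. arXiv:cs/0504104.

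\bibitem{ilev} V.~P. Il'ev. An approximation guarantee of the greedy descent algorithm for minimizing a supermodular set function. \emph{Discrete Applied Mathematics}, 114, 2001.

\bibitem{janson} S.~Janson. Phragm\'en's and Thiele's election methods. arXiv:1611.08826, 2016.

\bibitem{karaca} O.~Karaca, D.~Tihanyi, and M.~Kamgarpour. Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid. arXiv:2103.01135, 2021.

\bibitem{util} M.~Lackner and P.~Skowron. Utilitarian welfare and representation guarantees of approval-based multiwinner rules. \emph{Artificial Intelligence}, 288, 2020.

\bibitem{book} M.~Lackner and P.~Skowron. \emph{Multi-Winner Voting with Approval Preferences}. Springer, 2023.

\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14, 1978.

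\bibitem{source} G.~Papasotiropoulos. Reverse Sequential Proportional Approval Voting rule: Proportionality and approximation guarantees. arXiv:2609.35331, 2026.

\bibitem{rankings} P.~Skowron, M.~Lackner, M.~Brill, D.~Peters, and E.~Elkind. Proportional rankings. In \emph{Proceedings of IJCAI}, 2017. arXiv:1612.01434.

\bibitem{svw} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Mathematics of Operations Research}, 42, 2017. arXiv:1311.4728.

\bibitem{thiele} T.~N. Thiele. Om Flerfoldsvalg. \emph{Oversigt over det Kongelige Danske Videnskabernes Selskabs Forhandlinger}, 1895.

\end{thebibliography}
\end{document}
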